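\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\B}{\mathfrak B}
\newcommand{\Law}{\mathcal L}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A multivariate CLT for weighted sums without moment conditions, in dimension nearly equal to the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted sums of $n$ exchangeable random vectors in $\R^k$, normalized by the sample covariance matrix, are studied. With normal quantiles as weights, and whenever this matrix is invertible, the error of the normal approximation on convex sets is at most $Ck\log^{5/2}(2k)/n$. Neither moments nor independence are assumed. For $k<n$, no weights have a worst-case error below $k/(2n)$. For $k\le n^{1/3}$ the smallest worst-case error has the exact order $k\sqrt{\log 2k}/n$, and normal quantiles attain it.
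\end{abstract}

\section{Introduction and Main Results}

Let $X_1,\dots,X_n$ be i.i.d.\ random vectors in $\R^k$ with mean zero and covariance matrix $I$. Write $\Phi_V$ for the centered normal law with covariance $V$, put $\Phi=\Phi_I$, and let $\B$ be the class of convex Borel sets. By Sazonov's theorem \cite{Saz}, the law of $n^{-1/2}\sum X_j$ differs from $\Phi$ on $\B$ by at most $C(k)\E|X_1|^3/\sqrt n$. Bentkus \cite{Ben} obtained $C(k)\le Ck^{1/4}$, and Ling \cite{Ling} recently removed the dimension from the constant. Even for independent bounded coordinates the error can be of order $\sqrt{k/n}$, see Zhilova \cite{Zh}.

Unequal weights do better. Klartag and Sodin \cite{KS} found that for $k=1$ the sum $\sum\theta_jX_j$ is normal up to $O(\delta^4/n)$, where $\delta^4=\E|X_1|^4$. This holds for most $\theta$ in the unit sphere $S^{n-1}$ and for some explicit $\theta$. Ayvazyan and Ulyanov \cite{AU} proved the multivariate statement: outside a set of $\theta$ of measure $\rho$,
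\begin{equation}\label{AU}
\sup_{B\in\B}\Big|\Pp\Big(\sum_j\theta_jX_j\in B\Big)-\Phi(B)\Big|\le C(k)\log^2(1/\rho)\,\frac{\delta^4}{n}.
\end{equation}
Both papers allow non-identical distributions. For log-concave dependent summands and $k=1$, see Klartag \cite{Kl}.

These results raise the question of how much the best weights can achieve. We show that, once the sum is studentized, they make the moment and independence assumptions unnecessary, and that they do so in dimensions almost as large as $n$.

For points $x_1,\dots,x_n\in\R^k$ with mean $\bar x$, let $V(x)=\frac1{n-1}\sum(x_j-\bar x)(x_j-\bar x)^T$. With $\pi$ a uniform random permutation, the worst-case error of $\theta\in S^{n-1}$ is
$$
\Delta_k(\theta)=\sup_{x_1,\dots,x_n\in\R^k}\ \sup_{B\in\B}\Big|\Pp\Big(\sum_j\theta_{\pi(j)}(x_j-\bar x)\in B\Big)-\Phi_{V(x)}(B)\Big|.
$$
Let $a_r$ be the standard normal quantile of order $(r-\frac12)/n$. We call $a_1,\dots,a_n$ the \emph{scores} and put $\theta^*=a/|a|$. Note that $\sum\theta_j^*=0$. The letters $c,C$ denote positive absolute constants.

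\begin{theorem}\label{t1}
For all $1\le k<n$,
$$
\frac{k}{2n}\le\inf_{\theta\in S^{n-1}}\Delta_k(\theta)\le\Delta_k(\theta^*)\le C\,\frac{k\log^{5/2}(2k)}{n}.
$$
\end{theorem}

Some logarithmic factor is unavoidable, and in a polynomial range we determine it.

\begin{theorem}\label{t2}
For $n\ge2$ and $1\le k\le n^{1/3}$,
$$
c\,\frac{k\sqrt{\log 2k}}{n}\le\inf_{\theta\in S^{n-1}}\Delta_k(\theta)\le\Delta_k(\theta^*)\le C\,\frac{k\sqrt{\log 2k}}{n}.
$$
\end{theorem}

\begin{corollary}\label{cor}
Let $k<n$, let $X_1,\dots,X_n$ be exchangeable random vectors in $\R^k$, and let $V=V(X)$. If $\Pp(\det V>0)>0$, then
$$
\sup_{B\in\B}\Big|\Pp\Big(V^{-1/2}\sum_j\theta^*_jX_j\in B\ \Big|\ \det V>0\Big)-\Phi(B)\Big|\le C\,\frac{k\log^{5/2}(2k)}n .
$$
If the $X_j$ are i.i.d.\ with mean zero and covariance $I$, then for $\theta=\theta^*$ the left-hand side of \eqref{AU} is at most $C\delta^4/n$.
\end{corollary}

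Thus the CLT on convex sets holds uniformly over exchangeable laws when $k=o(n/\log^{5/2}n)$. Any bound in terms of $\delta^4/n$ needs $k=o(\sqrt n)$, since $\delta^4\ge k^2$. The exact power of the logarithm for $k>n^{1/3}$ is left open. Independent summands with different laws are not covered.

Typical weights are not optimal for this problem. Taking $x=(1,0,\dots,0)$ gives $\Delta_1(\theta)\ge|n^{-1}\#\{j:\theta_j\le\bar\theta\}-\frac12|$, which is of order $n^{-1/2}$ for most $\theta$ (see \cite{Dav}).

The sum $\sum\theta^*_{\pi(j)}x_j$ is a linear rank statistic with normal scores, and its asymptotic normality goes back to H\'ajek's projection method \cite{Haj}. The closest quantitative results are the bound of Bolthausen and G\"otze \cite{BG} for convex sets and the one-dimensional Edgeworth expansions of Does \cite{Does} and Schneller \cite{Sch}. They all depend on moments or regularity of the $x_j$. Recent bounds for self-normalized sums with equal weights \cite{CF} also require moments. Geometrically, Theorem \ref{t1} is a counterpart, for a single permutation orbit, of the $k/n$ bound of Diaconis and Freedman \cite{DF} for projections of the sphere. It applies to every $k$-dimensional projection orthogonal to $(1,\dots,1)$.

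The proof separates the influential points $x_j$ from the others. The first group is treated by a martingale argument based on log-concavity (Lemma \ref{lem:heavy}). For the second we write a random permutation as a mixture of complex product measures, and estimate the Bargmann transform \cite{Bar} by the Brascamp--Lieb inequality (Lemma \ref{lem:light}). Several devices are borrowed. Han and Niles-Weed \cite{HN} compare permutation mixtures with product measures through permanents and complex Gaussian variables. Lemma \ref{lem:mix} is a relative of Glynn's formula for the permanent \cite{Gl}. Averaging over transpositions, as in Lemma \ref{lem:swap}, is classical for rank statistics (cf.\ \cite{vZ}). The use of the Brascamp--Lieb inequality for integrals over subspaces is due to Ball \cite{Ball}.

\section{Notation and auxiliary results}

{\it Notation.} Throughout, $n$ exceeds a large absolute constant. The standard normal law on $\R$ is $\gamma$, its density is $\varphi$, and $\Psi(x)=\gamma((x,\infty))$. The empirical law of the scores is $\mu$. We put $\xi_j=a_{\pi(j)}$, and $g_1,g_2,\dots$ are independent with law $\gamma$. Euclidean norms of vectors, matrices and tensors are written $|\cdot|$. For a signed measure $\nu$, $\|\nu\|$ is its total variation norm, $\nu(f)=\int f\,d\nu$, and $\|\nu\|_\B=\sup_{B\in\B}|\nu(B)|$. The last norm does not increase under linear maps, and $\|\nu*\nu'\|_\B\le\|\nu\|_\B\|\nu'\|$. For $x\in\R$, $\zeta\in\mathbb C$ and a measure $\nu$ on $\R$, put
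$$
e_x(\zeta)=e^{x\zeta-\zeta^2/2},\qquad \hat\nu(\zeta)=\int e_x(\zeta)\,d\nu(x),\qquad s(\nu)=\sup_{|\zeta|\le1}|\hat\nu(\zeta)|.
$$
Thus $\hat\gamma=1$.

We use three standard facts. First, Hermite orthogonality gives, for a tensor $T$ of order $p$ and a symmetric matrix $M$ with $|M|<1$,
\begin{equation}\label{series}
\|\langle T,\nabla^p\rangle\Phi\|\le\sqrt{p!}\,|T|,\qquad
\Phi_{I+M}=\sum_{p\ge0}\frac{\langle M,\nabla^2\rangle^p\Phi}{2^pp!},
\end{equation}
where the $p$-th term of the series has norm at most $|M|^p$. Second, for a probability measure $P$ on $\R^k$ and $\epsilon>0$,
\begin{equation}\label{smooth}
\|P-\Phi\|_\B\le2\|(P-\Phi)*\Phi_{\epsilon^2I}\|_\B+Ck\epsilon
\end{equation}
(see \cite[Lemma 11.4 and Corollary 3.2]{BR}). Third, let $Z$ be a rotation invariant Gaussian vector, and let $\Pi_j$ be orthogonal projections with $\sum h_j\Pi_j\preceq I$, $h_j>0$. The Brascamp--Lieb inequality \cite{Ball,Barthe} states that for functions $F_j\ge0$,
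\begin{equation}\label{BL}
\E\prod_jF_j(\Pi_jZ)\le\prod_j\big(\E F_j(\Pi_jZ)^{1/h_j}\big)^{h_j}.
\end{equation}

\begin{lemma}\label{lem:scores}
{\rm(a)} $|\mu(J)-\gamma(J)|\le1/n$ for every interval $J$, and $\mu([x,\infty))\le2\Psi(x)$.

{\rm(b)} $|\mu(f)-\gamma(f)|\le C\sup|f''|/n$. In particular, $|a|^2=n+O(1)$.

{\rm(c)} If $vv^T\preceq t\Sigma$, then $\|(\Law(v\xi_1)-\Law(vg_1))*\Phi_\Sigma\|\le Ct/n$.
\end{lemma}

\begin{proof}
Part (a) follows from the definition of the scores. In (b) we may assume $f'(0)=0$ and $|f''|\le1$. Let $q$ be the normal quantile function and $t_*=\min(t,1-t)$. Then $(1+|q|)q'\le C/t_*$ and $q''=qq'^2$. So the first two derivatives of $f\circ q$ are bounded by $C/t_*$ and $C/t_*^2$. The error of the midpoint rule on the $r$-th cell from either end is at most $C/(nr^2)$ for $r\ge2$. On an extreme cell it is at most $C\int_0^{1/n}|\log 2nt|\,dt\le C/n$.

In (c), $\Phi_\Sigma$ has the convolution factor $\Law(vg_1/\sqrt t)$. Hence for $|f|\le1$ the function $y\mapsto\int f(yv+\cdot)\,d\Phi_\Sigma$ has second derivative bounded by $Ct$, and (b) applies.
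\end{proof}

\begin{lemma}\label{lem:mono}
Let $q:\R\to[0,1]$ be log-concave, with $\min(q(-1),q(1))\ge\gamma(q)/4>0$. Then $q$ is a difference of two monotone $[0,1]$-valued functions, each with $\gamma$-variance at most $C\Var_\gamma q$.
\end{lemma}

\begin{proof}
We may assume that $q$ is not monotone and, after a reflection, that it has a mode $y_0\ge0$. Put $M=\gamma(q)$, $v=\Var_\gamma q$, $b=q(-1)$, $A=\sup q=be^\lambda$ and $r=1+y_0$. Log-concavity gives $q(y_0-z)\ge Ae^{-\lambda z/r}$ for $0<z\le1$. Therefore $4b\ge M\ge c\varphi(y_0)be^\lambda/(1+\lambda)$, and so $\lambda\le Cr^2$. For $0<z\le c/r$ we get
$$
A-q(y_0-z)\le A\lambda z/r\le(A-b)(1+\lambda)z/r\le(A-b)/2 .
$$
These points $y_0-z$ fill a set of measure at least $c\Psi(y_0)$, while $q\le b$ on $(-\infty,-1]$. Hence $v\ge c\Psi(y_0)(A-b)^2$. Since $q\ge b$ on $[-1,0)$, also $v\ge c(b-M)_+^2$. Thus $\Psi(y_0)(A-M)^2\le Cv$.

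Take $q_1(y)=\sup_{z\le y}q(z)$ and $q_2=q_1-q$. Both are nondecreasing. The function $q_2$ vanishes to the left of $y_0$ and equals $A-q$ to the right, so $\gamma(q_2^2)\le Cv$. The bound for $q_1=q+q_2$ follows.
\end{proof}

\begin{lemma}\label{lem:heavy}
For $1\le m\le n$, one has $\|\Law(\xi_1,\dots,\xi_m)-\Phi\|_\B\le Cm\sqrt{\log2m}/n$ in $\R^m$.
\end{lemma}

\begin{proof}
We may assume that $m\sqrt{\log 2m}\le cn$, and in particular $m\le n/2$. Fix a convex set $B$ and put
$$
p_j(y)=\Pp\big((\xi_1,\dots,\xi_{j-1},y,g_{j+1},\dots,g_m)\in B\mid\xi_1,\dots,\xi_{j-1}\big).
$$
Marginals of log-concave functions are log-concave \cite{Pre}, so $p_j$ is log-concave. Let $M_0=\Phi(B)$ and $M_j=p_j(\xi_j)$, so that $\gamma(p_j)=M_{j-1}$. The conditional law of $\xi_j$ is $\gamma+\alpha_j/n$, where
\begin{equation}\label{alpha}
\alpha_j=\frac n{n-j+1}\Big[n(\mu-\gamma)-\sum_{i<j}(\delta_{\xi_i}-\gamma)\Big].
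\end{equation}
Put $d_j=\sqrt{M_{j-1}}-\gamma(\sqrt{p_j})\ge0$. We claim that for both $q=p_j$ and $q=\sqrt{p_j}$,
\begin{equation}\label{claim}
|\alpha_j(q)|\le U_j\sqrt{d_j}+U_j'+Cmd_j,\qquad \E U_j^2\le Cm\log2m,\quad \E U_j'\le C .
\end{equation}
Granting this, let $D=\sum\E d_j$. For either choice of $q$ we have $\sum_j\E|\alpha_j(q)|\le Cm\sqrt{\log2m}\,(1+D)$. Summing the increments of $\E\sqrt{M_j}$ gives $D\le1+Cn^{-1}m\sqrt{\log2m}\,(1+D)$, whence $D\le3$. Summing the increments of $\E M_j$ then proves the lemma. We prove \eqref{claim} in three steps.

{\it Monotone functions.} Define $y_l$ by $\Psi(y_l)=2^{-l}$, and choose $l_0\ge1$ with $m\le2^{l_0}\le2m$. Let $T_l$ be the supremum of $|\alpha_j(J)|$ over half-lines $J\subset(y_l,\infty)$. Suppose that $J$ contains exactly the $t$ largest scores, and that $K_t$ of them occur among $\xi_1,\dots,\xi_{j-1}$. Then $|\alpha_j(J)|\le1+2|K_t-\E K_t|$. The sequence $(K_t-\E K_t)/(n-t)$ is a martingale in $t$, and $\Var K_t\le mt/n$. Doob's inequality gives $\E T_l^2\le Cm2^{-l}$ for $l\le l_0$.

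Let $f:\R\to[0,1]$ be nondecreasing and $f_+=(f-f(0))_+$. Since $f(0)$ is a median of $f$, we have $\sum_l2^{-l}f_+(y_{l+1})^2\le4\gamma(f_+^2)\le8\Var_\gamma f$. Integration over level sets gives
$$
|\alpha_j(f_+)|\le\sum_{l<l_0}f_+(y_{l+1})T_l+T_{l_0}
\le\Big(8\Var_\gamma f\sum_{l<l_0}2^lT_l^2\Big)^{1/2}+T_{l_0}.
$$
The part $(f(0)-f)_+$ is estimated symmetrically.

{\it The case $\min(p_j(-1),p_j(1))\ge M_{j-1}/4>0$.} Lemma \ref{lem:mono} applies to both choices of $q$. Also $\Var_\gamma p_j\le4\Var_\gamma\sqrt{p_j}\le8d_j$. So \eqref{claim} follows from the previous step.

{\it The remaining case.} Write $M=M_{j-1}$. If $M>0$, the interval $\{p_j\ge M/4\}$ misses $1$ or $-1$. Therefore
$$
d_j=\tfrac12\sqrt M\,\gamma\big((\sqrt{p_j/M}-1)^2\big)\ge c\sqrt M,
$$
and the bound $d_j\ge c\sqrt M$ is trivial if $M=0$. Let $\Omega$ be the event that every interval $J$ contains at most $4+10m\gamma(J)^{2/3}$ of the points $\xi_1,\dots,\xi_m$. If $\Omega$ fails, then for some $l\ge4$ there are $l+1$ points in an interval of measure at most $(l/10m)^{3/2}$. Conditioning on the leftmost of them, we find
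$$
\Pp(\Omega^c)\le m\sum_{l=4}^m\binom ml\big(2(l/10m)^{3/2}\big)^l\le C/m .
$$
On $\Omega$, integration over the level sets of $\sqrt{p_j}$ yields
$$
\sum_{i<j}\sqrt{p_j(\xi_i)}\le4+10m\int_0^1\min(1,M/t^2)^{2/3}dt\le4+40m\sqrt M .
$$
Moreover $0\le q\le\sqrt{p_j}$, $\gamma(q)\le\sqrt M$ and $|\mu(q)-\gamma(q)|\le1/n$. Hence $|\alpha_j(q)|\le C+Cmd_j+Cm1_{\Omega^c}$, which completes the proof of \eqref{claim}.
\end{proof}

In the rest of this section, $b_1,\dots,b_N$ are $N\ge n/2$ distinct scores, $\mu'$ is their empirical law, and $\pi$ is a uniform permutation of $\{1,\dots,N\}$. For $\zeta\in\mathbb C^N$ put
$$
F(\zeta)=\E\prod_{j=1}^Ne_{b_{\pi(j)}}(\zeta_j).
$$

\begin{lemma}\label{lem:mix}
There is a random complex measure $\nu$ on $\{b_1,\dots,b_N\}$, of total mass zero, such that
$$
\Law(b_{\pi(1)},\dots,b_{\pi(N)})=\E(\mu'+\nu)^{\otimes N},\qquad \E\nu=0,\qquad s(\nu)\le C,\qquad \E e^{cNs(\nu)^2}\le2 .
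$$
\end{lemma}

\begin{proof}
Let $Y_r=2e^{it_r}$, where the angles $t_r$ are independent with density $(1+\cos t)/2\pi$. Then $\E Y_r=1$ and $\E Y_r^p=0$ for $p\ge2$. Put $m_p=N^p(N-p)!/N!\le e^p$. Let $\Theta=9e^{it}$ be independent of the $Y_r$, its angle having the positive density $(1+2\sum_{p=1}^Nm_p9^{-p}\cos pt)/2\pi$. Then $\E\Theta^p=m_p$ for $p\le N$. Define
$$
\nu=\frac\Theta N\sum_rY_r(\delta_{b_r}-\mu')=\frac\Theta N\sum_r(Y_r-1)(\delta_{b_r}-\mu').
$$
In the first form only tuples of distinct indices contribute to $\E\nu^{\otimes p}$. Hence $\E\nu^{\otimes p}=\E\bigotimes_{l\le p}(\delta_{b_{\pi(l)}}-\mu')$. The identity follows by expanding $\bigotimes_j(\mu'+(\delta_{b_{\pi(j)}}-\mu'))$.

For $|\zeta|=2$, Lemma \ref{lem:scores}(a) gives $\sum_r|e_{b_r}(\zeta)|^2\le CN$. The second form of $\nu$ and Hoeffding's inequality then give $|\hat\nu(\zeta)|\le C$ and $\E\exp(cN|\hat\nu(\zeta)|^2)\le2$. By Cauchy's formula, $s(\nu)$ is at most twice the mean of $|\hat\nu|$ on this circle. Jensen's inequality finishes the proof.
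\end{proof}

\begin{lemma}\label{lem:swap}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $N\ge0.999n$ and $|\re\zeta_j|\le\kappa\le1$ for all $j$. Let $J$ be a union of $\ell\le N/1000$ disjoint pairs $\{i,j\}$ with $|\im(\zeta_i-\zeta_j)|\ge\sigma$, where $0<\sigma\le1$. Let $F_J$ be the conditional expectation of $\prod_{j\notin J}e_{b_{\pi(j)}}(\zeta_j)$ given the set $\pi(J)$. Then
$$
|F(\zeta)|^2\le\exp\Big(\sum_{j\in J}|\zeta_j|^2+\sum_{\rm pairs}\frac{|\zeta_i-\zeta_j|^2}{2n^2}-c_1\sigma^2\ell+C\kappa\ell\Big)\,\E|F_J|^2 .
$$
\end{lemma}

\begin{proof}
Average over the transposition of each pair, use $|e^{-\zeta_j^2}|\le e^{|\zeta_j|^2}$, and apply the Cauchy--Schwarz inequality. It remains to bound the expected product, over the pairs, of
$$
\tfrac14\big|e^{\zeta_ib+\zeta_jb'}+e^{\zeta_ib'+\zeta_jb}\big|^2\le1-\sin^2\frac{u(b'-b)}2+2\big(e^{2\kappa(|b|+|b'|)}-1\big).
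$$
Here $b,b'$ are the scores assigned to the pair and $u=|\im(\zeta_i-\zeta_j)|$. Reveal the pairs one at a time. At most $0.003n$ scores are ever unavailable, so the last term has conditional mean at most $C\kappa$. If $u>n/100$, then $u^2/2n^2\ge c_1$ for small $c_1$, and nothing more is needed.

Otherwise put $t=\lfloor n/(100\max(u,1))\rfloor\ge1$. In the middle half of the ranks, consecutive scores differ by between $2/n$ and $4/n$. There are at least $n/5$ disjoint couples of ranks $(r,r+t)$ in this half, and $u(a_{r+t}-a_r)/2\in[\sigma/200,1/50]$. For any $b$, some member $b'$ of each couple satisfies $\sin^2(u(b'-b)/2)\ge c\sigma^2$. So the squared sine has conditional mean at least $c_1\sigma^2$.
\end{proof}

Put $c_2=c_1/16$. Let $Z$ be the standard complex Gaussian vector in $\mathbb C^k$, whose real and imaginary parts are independent with law $\Phi_{I/2}$. Given $w_1,\dots,w_N\in\R^k$, write $z_j=w_j^TZ$ and $z=(z_1,\dots,z_N)$.

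\begin{lemma}\label{lem:BL}
Let $k\le n$, $\sum w_j=0$, $\sum w_jw_j^T\preceq I$ and $|w_j|^2\le c/\log n$ with $c$ small enough. Let $\psi$ be analytic near the closed unit disc, with $|\psi(\zeta)|\le t|\zeta|^2$ on the disc and $t\le1/2$. Let $f(\zeta)$ equal $e^{\re\psi(\zeta)}$ for $|\zeta|\le1$, equal $e^{|\zeta|^2-c_2}$ for $1<|\zeta|\le n^3$, and vanish elsewhere. Then for every real $\lambda$,
$$
e^{-N\lambda^2}\,\E\prod_jf(z_j-i\lambda)\le Ce^{Ckt^2}.
$$
\end{lemma}

\begin{proof}
Since $\sum z_j=0$,
\begin{equation}\label{shift}
\sum_j|z_j|^2-\sum_j|z_j-i\lambda|^2=-N\lambda^2 .
\end{equation}
So the left-hand side in the lemma is $\E\prod f_\lambda(z_j)$, where $f_\lambda(\zeta)=e^{|\zeta|^2-|\zeta-i\lambda|^2}f(\zeta-i\lambda)$. As $f_\lambda(0)\le1$, the indices with $w_j=0$ may be dropped. Apply \eqref{BL} with $h_j=|w_j|^2$ and the projections onto the complex lines $\mathbb Cw_j$.

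A translation shows that $\E f_\lambda(z_j)^{1/h_j}=\E f(z_j)^{1/h_j}$. The annulus contributes at most $n^6h_j^{-1}e^{-c_2/h_j}\le1/n$ to this expectation. On the disc use $e^u\le1+u+u^2e^{|u|}$ with $u=\re\psi(z_j)/h_j$. The linear term integrates to zero, and $|u|\le t|z_j|^2/h_j$, where $|z_j|^2/h_j$ is standard exponential. Hence $\E f(z_j)^{1/h_j}\le1+Ct^2+1/n$. Finally, $\sum h_j\le k$.
\end{proof}

\begin{lemma}\label{lem:light}
There is an absolute constant $c_0>0$ with the following property. Let $N\ge0.999n$, $k\le c_0n/\log n$ and $k\,s(\mu'-\gamma)^2\le c_0$. Suppose that
$$
\sum w_j=0,\qquad\sum w_jw_j^T\preceq(1-2n^{-2})I,\qquad|w_j|^2\le h:=c_0/\log n .
$$
Let $G$ be an independent centered normal vector with covariance $I-\sum w_jw_j^T$, and let
\begin{equation}\label{Rdef}
R(x)=\sum_j\Big[\Law\Big(w_jx+\sum_{l\ne j}w_lg_l+G\Big)-\Phi\Big].
\end{equation}
Then
$$
\Big\|\Law\Big(\sum_jw_jb_{\pi(j)}+G\Big)-\Phi-\int R\,d\mu'\Big\|\le Ck\Big(\frac1n+s(\mu'-\gamma)^2\Big).
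$$
\end{lemma}

\begin{proof}
We fix small absolute constants $s_0,\eta,\kappa,c_0$ in this order, each sufficiently small in terms of the earlier ones. Put $\rho=\max|z_j|$. Then $\Pp(\rho>r)\le Ne^{-r^2/h}$, and in particular $\Pp(\rho>\kappa)\le n^{-20}$.

{\it Step 1: localization.} The Bargmann transform of a measure $p\,d\Phi$ is $\tilde p(\omega)=\int e^{\omega^Ty-\omega^T\omega/2}p(y)\,d\Phi(y)$, $\omega\in\mathbb C^k$. Plancherel's theorem gives
\begin{equation}\label{Planch}
\E\big(|\tilde p(Z)|^2\mid\re Z=x\big)=\int p(x+y)^2\,d\Phi_{I/2}(y).
\end{equation}
In particular $\E|\tilde p(Z)|^2=\Phi(p^2)$. Let $p$ and $p_1$ be the $\Phi$-densities of the law in the lemma and of $\Phi+\int R\,d\mu'$. Their transforms at $Z$ are $F(z)$ and $F_1(z)=1+\sum_j(\hat\mu'(z_j)-1)$. Since $|\hat\mu'(\zeta)|\le Ce^{2|\zeta|^2}$, we have $\E|F_1|^4\le CN^4$.

Let $\mathcal X=\{\max|\re z_j|\le\kappa\}$. Write $\Phi(|p-p_1|)=2\Phi((p_1-p)_+)$ and $\Phi=\Law(\re Z)*\Phi_{I/2}$. Use \eqref{Planch} on $\mathcal X$, and $(p_1-p)_+\le|p_1|$ outside it. This gives
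\begin{equation}\label{loc}
\Phi(|p-p_1|)\le2\big(\E|F-F_1|^21_{\{\rho\le\eta\}}\big)^{1/2}+2\big(\E|F|^21_{\mathcal X\cap\{\rho>\eta\}}\big)^{1/2}+C/n .
\end{equation}

{\it Step 2: the region $\rho\le\eta$.} Take $\nu$ from Lemma \ref{lem:mix}, and put $\phi=\hat\mu'+\hat\nu$ and $s=s(\mu'+\nu-\gamma)\le C$. Schwarz's lemma gives $|\phi(\zeta)-1|\le s|\zeta|$ on the unit disc. If $s\le s_0$, it also gives there
\begin{equation}\label{log}
\phi(\zeta)=e^{\beta\zeta+\psi(\zeta)},\qquad|\beta|\le s,\qquad|\psi(\zeta)|\le3s|\zeta|^2 .
\end{equation}
Consider the polynomial $Q(t)=1_{\{\rho\le\eta\}}\prod_j(1+t(\phi(z_j)-1))$, with values in the space $L^2$ of functions of $Z$. By Lemma \ref{lem:mix},
$$
(F-F_1)1_{\{\rho\le\eta\}}=\E_\nu[Q(1)-Q(0)-Q'(0)].
$$
For complex $t$ with $|t|s\le s_0$, apply \eqref{log} to $1+t(\phi-1)$. The linear terms cancel because $\sum z_j=0$. Lemma \ref{lem:BL} with $\lambda=0$ gives $\|Q(t)\|_{L^2}\le Ce^{Ck|t|^2s^2}$.

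If $s\le s_0/2$, Cauchy's estimate on the circle $|t|=\max(2,s_0/(s\sqrt k))$ bounds the $L^2$ norm of $Q(1)-Q(0)-Q'(0)$ by $Cks^2e^{Cks^2}$. The event $s>s_0/2$ has probability at most $2e^{-cs_0^2N}$, and on it the norm is at most $e^{C\eta N}$. Averaging over $\nu$, we see that the first term in \eqref{loc} is at most $Ck(1/n+s(\mu'-\gamma)^2)$.

{\it Step 3: pointwise bounds on $\mathcal X\cap\{\rho>\eta\}$.} Call a quantity negligible if it is at most $\exp(\sum|z_j|^2+n^{-2}|Z|^2-cN)$, with $c$ depending only on $s_0,\eta,\kappa$. Its expectation is then at most $n^{2k}e^{-cN}\le n^{-4}$. On $\mathcal X$ we always have $|F|^2\le\exp(\sum|z_j|^2+C\kappa N)$, and a similar bound holds for $F_J$. So $|F|^2$ is negligible when $\rho>n^2$. Assume now that $\rho\le n^2$.

Let $y_j=\im z_j$ and $\chi(y)=\max(-1,\min(y,1))$. The function $\lambda\mapsto\sum\chi(y_j-\lambda)$ is $N$-Lipschitz and vanishes somewhere in $[-\rho,\rho]$. Choose $\lambda\in\mathbb Z/N$ with $|\lambda|\le2\rho$ and
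\begin{equation}\label{center}
\Big|\sum_j\chi(y_j-\lambda)\Big|\le1 .
\end{equation}

Suppose first that $|y_j-\lambda|>\eta$ for more than $\eta N$ indices. At least half of these lie on one side of $\lambda$. By \eqref{center}, at least $\eta^2N/4$ of the $y_j$ lie on the other side. Lemma \ref{lem:swap}, with $\sigma=\eta$ and $\ell=\lfloor\eta^2N/4\rfloor$, shows that $|F|^2$ is negligible. Here and below we use $\sum_{\rm pairs}|z_i-z_j|^2\le2|Z|^2$.

In the opposite case put $\zeta_j=z_j-i\lambda$. Since $\sum b_{\pi(j)}$ is a real constant and $\sum y_j=0$, we have $|F(z)|^2=e^{-N\lambda^2}|F(\zeta)|^2$. Let $\ell\le\eta N$ be the number of indices with $|\zeta_j|>1$. Pair each of them with an index satisfying $|y_j-\lambda|\le\eta$, and apply Lemma \ref{lem:swap} with $\sigma=1/2$.

Let $\mu''$ be the empirical law of the $N-2\ell$ scores left after the removal of a uniform $2\ell$-subset. Apply Lemma \ref{lem:mix} to these scores, and now put $\phi=\hat\m\mu''+\hat\nu$ and $s=s(\mu''+\nu-\gamma)$. The law of $\phi$ depends on $z$ only through $\ell$. We have $\E|F_J|^2\le\E_\phi\prod_{j\notin J}|\phi(\zeta_j)|^2$, and by the Cauchy--Schwarz inequality
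\begin{equation}\label{sbound}
s\le s(\mu'-\gamma)+C\sqrt{\ell/N}+s(\nu).
\end{equation}
The event $s>s_0$ has probability at most $2e^{-cs_0^2N}$. On it the product is at most $e^{C\eta N}$, because $\sum_{j\notin J}|\zeta_j|\le3\eta N$. By \eqref{shift}, the contribution of this event to $|F(z)|^2$ is negligible.

For $s\le s_0$ use \eqref{log}. Let $f_\phi(\zeta)=e^{2\re\psi(\zeta)}$ on the unit disc, and $f_\phi(\zeta)=e^{|\zeta|^2-2c_2}$ outside it. From \eqref{center} and $\sum\re z_j=0$ we get $|\sum_{j\notin J}\zeta_j|\le1+4\ell$. So the linear terms in \eqref{log} cost a factor at most $Ce^{8s_0\ell}$. Each partner index has $|\zeta_j|\le2\eta$, and hence $e^{|\zeta_j|^2}\le e^{C\eta}f_\phi(\zeta_j)$. Lemma \ref{lem:swap} gains the factor $e^{-4c_2\ell+C\kappa\ell}$. Therefore, up to a negligible term,
\begin{equation}\label{pointwise}
|F(z)|^2\le Ce^{-c_2\ell}\,e^{n^{-2}|Z|^2}\ \E_\phi\Big[1_{\{s\le s_0\}}\,e^{-N\lambda^2}\prod_{j=1}^Nf_\phi(z_j-i\lambda)\Big].
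\end{equation}

{\it Step 4: integration.} Fix $\ell$, $\lambda$ and a number $r\le n^2$ of the form $2^l\eta$, $l\ge0$, with $|\lambda|\le4r$. There are at most $n^5$ such triples. We integrate the right-hand side of \eqref{pointwise} over $\{r<\rho\le2r\}$. The factor $e^{n^{-2}|Z|^2}$ is removed by rescaling $Z$. This costs $(1-n^{-2})^{-k}\le2$ and replaces $w_j$ by $(1-n^{-2})^{-1/2}w_j$. The new vectors still satisfy the assumptions of Lemma \ref{lem:BL}.

In our region $|z_j-i\lambda|\le6r$. Put $q=1+c_2/(1+36r^2)$. Then $f_\phi(\zeta)^q\le e^{|\zeta|^2-c_2}$ for $1<|\zeta|\le6r$, and $e^{-qN\lambda^2}\le e^{-N\lambda^2}$. By Lemma \ref{lem:BL} with $t=12s$, the expression in square brackets has $L^q$ norm at most $Ce^{Cks^2}$ on the region. Moreover,
$$
\Pp(\rho>r)^{1-1/q}\le N\exp\big(-(1-1/q)r^2/2h\big)\le Ne^{-c\eta^2/h}\le n^{-10}.
$$
By \eqref{sbound} and Lemma \ref{lem:mix}, $e^{-c_2\ell}\E_\phi e^{Cks^2}\le C$. H\"older's inequality thus bounds the contribution of each triple by $Cn^{-10}$. So the second term in \eqref{loc} is at most $C/n$.
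\end{proof}

\section{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{t1}]
{\it Lower bound.} Let $x_1,\dots,x_k$ be the standard basis, and let $x_j=0$ for $j>k$. The weighted sum is $(\theta_{\pi(j)}-\bar\theta)_{j\le k}$, and $V(x)=(I-\mathbf 1\mathbf 1^T/n)/(n-1)$ is invertible. Let $b=\max_r(\theta_r-\bar\theta)$. The sum lies in $(-\infty,b]^k$ with probability $1$, and in $(-\infty,b)^k$ with probability at most $1-k/n$. These two sets have the same Gaussian measure, so $\Delta_k(\theta)\ge k/(2n)$.

{\it Upper bound.} Passing to the range of $V(x)$ and making a linear change of variables, we reduce the problem to estimating $\|\Law(S)-\Phi\|_\B$, where
$$
S=\sum_ju_j\xi_j,\qquad\sum_ju_j=0,\qquad\sum_ju_ju_j^T=I .
$$
Here we have dropped the factor $\sqrt{n-1}/|a|=1+O(1/n)$, at the cost $C\sqrt k/n$ by \eqref{series}. We may assume $k\log^{5/2}n\le n$, since otherwise the claim is trivial.

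Put $\epsilon=2/n$ and $h=c_0/\log n$. For a set $L$ of indices, let $\bar u_L$ be the mean of $u_j$ over $L$, and put
$$
v_j=u_j-\bar u_L\quad(1\le j\le n),\qquad A=\epsilon^2I+\sum_{j\in L}v_jv_j^T .
$$
Then $\epsilon^2I\preceq A\preceq2I$. Start with $L=\{1,\dots,n\}$. As long as some $j\in L$ has $v_j^TA^{-1}v_j>h$, delete it and recompute the $v_j$ and $A$. A deletion subtracts $\frac{|L|}{|L|-1}v_jv_j^T$ from $A$, so it multiplies $\det A$ by at most $1-h$. The process therefore stops after
$$
m\le h^{-1}k\log n^2\le Ck\log^2n
$$
deletions. Renumber so that $L=\{m+1,\dots,n\}$, and put $N=n-m$. The vectors $w_j=A^{-1/2}v_j$, $j\in L$, satisfy the assumptions of Lemma \ref{lem:light}.

Since $\sum\xi_j=0$, we have $S=\sum v_j\xi_j$. The vector $w=\sum_{j\le n}v_j=\frac nN\sum_{j\le m}u_j$ satisfies
\begin{equation}\label{w}
|w|^2\le2m,\qquad\sum_{j\le n}v_jv_j^T=I+ww^T/n .
\end{equation}
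For $0\le j\le m$ define
$$
S_j=\sum_{i\le j}v_i\xi_i,\qquad A_j=\epsilon^2I+\sum_{i>j}v_iv_i^T,\qquad P_j=\Law(S_j)*\Phi_{A_j}.
$$

From now on $R(x)$ denotes the image of \eqref{Rdef} under $A^{1/2}$, and $\|\cdot\|_2$ is the $L^2(\Phi_A)$ norm of a density with respect to $\Phi_A$. The Bargmann transform of \eqref{Rdef} is $\sum_{d\ge2}H_d(x)\sum_jz_j^d/d!$, where $H_d$ are the monic Hermite polynomials. We have
$$
\E\Big|\sum_jz_j^d\Big|^2=d!\sum_{i,j}(w_i^Tw_j)^d\le d!\,kh^{d-2}.
$$
Also $H_d'=dH_{d-1}$, and Mehler's formula gives $\sum_d4^{-d}H_d(x)^2/d!\le Ce^{x^2/5}$. Hence
\begin{equation}\label{Rbound}
\|R(x)\|_2+\|R'(x)\|_2\le C\sqrt k\,e^{x^2/10}.
\end{equation}
Lemma \ref{lem:scores}(c), with $t=2|w_j|^2$ for the $j$-th term, gives $\|\int R\,d\mu\|\le Ck/n$.

Condition on $\xi_1,\dots,\xi_m$. The other scores have the empirical law $\mu'=\mu-N^{-1}\sum_{i\le m}(\delta_{\xi_i}-\mu)$. Sampling without replacement does not increase the variance of a sum in a Hilbert space. Therefore
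$$
\E\Big\|\int R\,d\mu'\Big\|^2\le\frac{Ck(k+m)}{n^2},\qquad\E\,s(\mu'-\gamma)^2\le\frac Cn .
$$
For the second bound we used Cauchy's formula on $|\zeta|=2$ and the estimate $s(\mu-\gamma)\le C\int e^{|x|}\min(1/n,\Psi(|x|))\,dx\le Cn^{-1/2}$.

The assumption $k\,s(\mu'-\gamma)^2\le c_0$ fails with probability at most $Ck/n$. By the Cauchy--Schwarz inequality, this event contributes at most $Ck/n$ to the expected left-hand side in Lemma \ref{lem:light}. We conclude that, in total variation,
\begin{equation}\label{main}
\Law(S)*\Phi_{\epsilon^2I}=P_m+\E\Big[\delta_{S_m}*\int R\,d\mu'\Big]+O(k/n).
\end{equation}
The middle term has norm at most $C(k+m)/n$. Lemma \ref{lem:heavy} gives
$$
\|P_m-P_0\|_\B\le\varepsilon_m:=Cm\sqrt{\log n}/n .
$$
By \eqref{w} and \eqref{series}, $\|P_0-\Phi*\Phi_{\epsilon^2I}\|\le Cm/n$. Now \eqref{smooth} gives the bound $Ck\log^{5/2}n/n$. This is the assertion for $k>n^{1/3}$. For smaller $k$ the assertion is contained in Theorem \ref{t2}, which we prove next.
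\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
{\it Upper bound.} We keep the notation above and evaluate \eqref{main} more precisely. Remainders are measured in $\|\cdot\|_\B$. Since $k\le n^{1/3}$, we have $\varepsilon_m\le n^{-3/5}$.

Put $l_j=v_j^TA_0^{-1}v_j$. Then $\sum l_j\le k$, and $l_j\le h$ for $j\in L$. Renumber the first $m$ indices so that $l_j>1/100$ exactly for $j\le m_0$. Then $m_0\le100k$, and Lemma \ref{lem:heavy} gives
\begin{equation}\label{first}
P_{m_0}=P_0+O\big(k\sqrt{\log2k}/n\big).
\end{equation}
Let $P^{ij}$ be the centered normal law with covariance $A_0+v_iv_j^T+v_jv_i^T$. It arises from $P_0=\Law(\sum v_lg_l)*\Phi_{\epsilon^2I}$ when $g_j$ is replaced by $g_i$.

For $m_0<j\le m$, split $P_j-P_{j-1}$ according to \eqref{alpha}. Up to a factor at most $2$, the part due to $\mu-\gamma$ is
$$
\Law(S_{j-1})*\big(\Law(v_j\xi_1)-\Law(v_jg_1)\big)*\Phi_{A_j}.
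$$
It is always $O(1/n)$, by Lemma \ref{lem:scores}(a). Put $t_j=v_j^TA_j^{-1}v_j$. Since $\prod_{j\le m}(1+t_j)=\det A_0/\det A_m\le n^{2k}$, at most $8k$ indices have $t_j>n^{1/4}$. For any other index, replacing $\xi_i$ by $g_i$ in $S_{j-1}$ costs $Cn^{1/4}\varepsilon_m/n$, by Lemmas \ref{lem:scores}(c) and \ref{lem:heavy}. The resulting measure has norm at most $Cl_j/n$, again by Lemma \ref{lem:scores}(c). These parts therefore add up to $O(k/n)$.

In the part due to $\delta_{\xi_i}-\gamma$, replace $\xi_1,\dots,\xi_{j-1}$ by normal variables, and replace $1/(n-j+1)$ by $1/n$. By Lemma \ref{lem:heavy}, the total cost over all $i<j\le m$ is $O(m^2\varepsilon_m/n)=O(k/n)$. Thus
\begin{equation}\label{second}
P_m-P_{m_0}=-\frac1n\sum_{m_0<j\le m}\ \sum_{i<j}(P^{ij}-P_0)+O(k/n).
\end{equation}

The middle term of \eqref{main} equals $-N^{-1}\sum_{i\le m}\E[\delta_{S_m}*R(\xi_i)]+O(k/n)$. Write
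$$
R(x)=R(0)+\int_0^\infty\big(R'(t)1_{\{x>t\}}-R'(-t)1_{\{x<-t\}}\big)\,dt .
$$
Each measure $\Pp(S_m\in\cdot\,,\ \pm\xi_i>t)$ differs on convex sets from its Gaussian counterpart by at most $\min(\varepsilon_m,2\Psi(t))\le C\sqrt{\varepsilon_m}\,e^{-t^2/4}$. By \eqref{Rbound}, replacing the $\xi_i$ by $g_i$ and $N$ by $n$ costs in total $O(m\sqrt{k\varepsilon_m}/n)=O(k/n)$. So the middle term of \eqref{main} is
\begin{equation}\label{third}
-\frac1n\sum_{i\le m<j}(P^{ij}-P_0)+O(k/n).
\end{equation}

The sums in \eqref{second} and \eqref{third} together run over the pairs $\{i,j\}$ contained neither in $H=\{1,\dots,m_0\}$ nor in $L$. To estimate them, use coordinates in which $A_0=I$. For each such pair $|v_i||v_j|\le1/10$, and \eqref{series} gives
$$
P^{ij}-P_0=\sum_{p\ge1}\frac{(\partial_{v_i}\partial_{v_j})^pP_0}{p!}.
$$
Fix $p$. Let $\tau_J=\sum_{j\in J}v_j^{\otimes p}$, and let $\tau$ be the sum over all indices. Summed over the pairs, the terms of order $p$ give $\langle T_p,\nabla^{2p}\rangle P_0/(2\,p!)$, where
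$$
T_p=\tau\otimes\tau-\tau_H\otimes\tau_H-\tau_L\otimes\tau_L-\sum_{m_0<j\le m}v_j^{\otimes2p}.
$$
For $p\ge2$ we have $|\tau_J|^2=\sum_{i,j\in J}(v_i^Tv_j)^p\le k\max_{j\in J}|v_j|^{2p-4}$. The first two terms of $T_p$ equal $\tau\otimes\tau_{H^c}+\tau_{H^c}\otimes\tau_H$. Hence $|T_p|\le Ck10^{-p}$. Since $\sqrt{(2p)!}\le2^pp!$, the orders $p\ge2$ contribute $O(k)$.

For $p=1$ we have $\tau=w$, $\tau_L=0$ and $|\tau_H|^2\le m_0$. This order contributes $\frac12\partial_w^2P_0+O(k)$.

Combining \eqref{main}--\eqref{third}, we obtain
$$
\Law(S)*\Phi_{\epsilon^2I}=P_0-\frac1{2n}\partial_w^2P_0+O\big(k\sqrt{\log2k}/n\big).
$$
By \eqref{w} and \eqref{series}, the first two terms on the right equal $\Phi*\Phi_{\epsilon^2I}+O(m^2/n^2)$. Inequality \eqref{smooth} completes the proof of the upper bound.

{\it Lower bound.} In view of the bound $k/(2n)$, we may assume that $k$ is large. We first construct a symmetric function $f:\R^k\to[0,1]$ with convex superlevel sets such that
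\begin{equation}\label{beta}
\beta:=\E f(g_1,g_1,g_3,\dots,g_k)-\E f(g_1,g_2,g_3,\dots,g_k)\le-c\sqrt{\log k}/k .
\end{equation}

The function $\Lambda=-\log\Psi$ is convex, and $\Lambda(g_1)$ is standard exponential. For $1\le l\le d:=\lfloor\frac12\log k\rfloor$, define the convex functions $f_l=e^{l/2}(\Lambda-l)_+$. Then
$$
\gamma(f_l)=e^{-l/2},\qquad\gamma(f_lf_{l'})=(2+|l-l'|)e^{-|l-l'|/2},\qquad\gamma(f_l^3)=6e^{l/2}.
$$
Put $\psi=(f_l-\gamma(f_l))_{l\le d}$. The covariance matrix $\Gamma$ of $\psi(g_1)$ has diagonal entries in $[1,2]$ and operator norm at most $C$. Also $\E|\psi(g_1)|^3\le C\sqrt d\,k^{1/4}$. Let $Y$ have the law $\Phi_\Gamma$, let $\omega(y)=\log(1+e^y)$, and define
$$
U(y)=\frac1{\sqrt d}\sum_l\big(\omega(y_l)-\E\omega(Y_l)\big),\qquad K=\Psi\circ U,\qquad f(x)=K\Big(\frac1{\sqrt k}\sum_i\psi(x_i)\Big).
$$
Since $\omega$ is convex and increasing, the superlevel sets of $f$ are convex.

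The derivatives of $K$ of orders one to five are bounded by $C$ as multilinear forms. Expand both terms of $\beta$ to second order in the contribution of the first two variables, whose covariance is $4\Gamma/k$ and $2\Gamma/k$ respectively. Then replace the sum of the other $k-2$ contributions by $Y$, using Lindeberg's method. This gives
$$
k\beta=\E\langle\Gamma,\nabla^2K(Y)\rangle+O(d^{3/2}k^{-1/4}).
$$
By Gaussian integration by parts, the expectation equals $-\E[\varphi(U(Y))W]$, where $W=d^{-1/2}\sum Y_l\omega'(Y_l)$. Both $U(Y)$ and $W$ are $C$-Lipschitz functions of $Y$, so their variances are at most $C$. Furthermore $\E U(Y)=0$ and $\E W=d^{-1/2}\sum\Gamma_{ll}\E\omega''(Y_l)\ge c\sqrt d$. Hence $k\beta\le-c\sqrt d+C$, which proves \eqref{beta}.

Now fix $\theta$, and take the points $x_j$ from the lower bound in Theorem \ref{t1}. Let $\nu$ be the empirical law of the numbers $\sqrt{n-1}(\theta_r-\bar\theta)$. Let $Q_j$ be the law of a sample of size $j$ drawn from them without replacement. By \eqref{series},
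$$
D:=\|Q_k-\Phi\|_\B\le\Delta_k(\theta)+Ck/n .
$$
Marginals of $Q_k$ are within $D$ of the normal law, and sections of convex sets are convex. So $Q'=Q_{\lfloor k/2\rfloor}\otimes Q_{\lceil k/2\rceil}$ satisfies $|Q_k(f)-Q'(f)|\le3D$.

Both $Q_k$ and $Q'$ arise from sampling with replacement, conditioned on the absence of equal labels in a certain set $\mathcal E$ of pairs. If $T$ counts the pairs in $\mathcal E$ with equal labels, then $1_{\{T=0\}}=1-T+O(T(T-1))$ and $\E T(T-1)\le k^4/n^2$. The conditional expectation of $f$ is therefore
$$
\nu^{\otimes k}(f)-|\mathcal E|\,\beta_\nu/n+O(k^4/n^2),
$$
where $\beta_\nu$ is defined as in \eqref{beta} with $\nu$ in place of $\gamma$. The two sets $\mathcal E$ differ by $\lfloor k^2/4\rfloor$ pairs. Replacing one variable at a time gives $|\beta_\nu-\beta|\le2kD$. Since $k^3\le n$, it follows that
$$
\lfloor k^2/4\rfloor\,|\beta|/n\le4D+Ck/n\le4\Delta_k(\theta)+Ck/n .
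$$
Together with \eqref{beta}, this proves the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The law of the sample is unchanged by an independent uniform permutation, and $V$ is a symmetric function of the sample. Conditioning on the sample before it is permuted gives the first assertion. It also gives
$$
\Big\|\Law\Big(\sum\theta_j^*X_j\Big)-\E\Phi_V\Big\|_\B\le\Delta_k(\theta^*)\le Ck^2/n .
$$
Put $M=V-I$. By \eqref{series}, $\|\Phi_V-\Phi-\frac12\langle M,\nabla^2\rangle\Phi\|\le C|M|^2$. For $|M|>1/2$ this follows from the triangle inequality. In the i.i.d.\ case $\E M=0$, and $\E|M|^2\le C\delta^4/n$ because $V$ is a $U$-statistic of order two. Hence $\|\E\Phi_V-\Phi\|\le C\delta^4/n$. Since $k^2\le\delta^4$, the second assertion follows.
\end{proof}

\end{document}
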